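\documentclass[3p]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[vlined]{algorithm2e}

\newcommand{\WCM}{\textsc{WCM}}
\newcommand{\onon}{\omega^\circ}
\newcommand{\oman}{\omega^\bullet}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\begin{frontmatter}
\title{A Dichotomy for the Complexity of Manipulating\\ the Locking Rules between River and Ranked Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A locking rule reads the pairwise majorities from the strongest to the weakest. It never locks a majority that closes a cycle, and otherwise it always locks a majority against a candidate who has no locked defeat yet. Its remaining decisions may depend arbitrarily on the sequence of pairs read so far. We prove that weighted coalitional manipulation, with unboundedly many candidates and manipulators, is solvable in polynomial time if the rule always elects the River winner. For every other locking rule it is NP-hard, even with one manipulator and unit weights. This holds whether the preferred candidate must win for a given tie-breaker on pairs, for some, or for all. The algorithm also covers Schulze voting and every rule that elects the roots of the heaviest spanning arborescences, where edge weights are a nondecreasing polynomial-time computable function of the margins.
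\end{abstract}

\begin{keyword}
computational social choice; River; Ranked Pairs; Schulze voting; computational complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

Schulze voting \cite{schulze}, Ranked Pairs \cite{tideman} and the more recent River method \cite{river} justify their winners in the same way: each majority against the winner is answered by a chain of majorities that are at least as strong. Candidates with this property are called \emph{immune}; they are the Split Cycle winners \cite{splitcycle}. The three rules share most of their axiomatic properties, so resistance to manipulation is one of the few criteria that can tell them apart.

On this criterion, Schulze voting and Ranked Pairs are far from each other. Following work of Parkes and Xia \cite{parkes-xia}, Gaspers {\em et al.}\ \cite{gaspers} and Hemaspaandra, Lavaee and Menton \cite{hlm}, M\"uller and Kosub \cite{mueller-kosub} solved weighted coalitional manipulation (WCM) for Schulze voting in polynomial time. Ranked Pairs is NP-hard to manipulate even for a single voter \cite{xia}. To our knowledge, manipulation of River has not been classified. What is known is that one can decide in polynomial time whether a candidate wins River under some tie-breaker \cite{neutrality}, whereas that question is NP-complete for Ranked Pairs \cite{brill-fischer}. Each of these results concerns one rule, and they do not say where between the rules hardness begins. For scoring rules with a fixed number of candidates, the dichotomy of Hemaspaandra and Hemaspaandra \cite{dichotomy} gives such an answer.

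We locate this boundary for an unbounded number of candidates. River and Ranked Pairs differ only in how they treat a further defeat of an already defeated candidate, when that defeat closes no cycle. River never locks it, and Ranked Pairs always does. We allow any policy that depends only on the sequence of pairs read so far, and call the resulting rules \emph{locking rules}. We show that WCM is polynomial-time solvable for River, and NP-hard for every locking rule that disagrees with River on even one election. In the hard case, the weight a coalition needs cannot even be approximated within an exponential factor, unless P${}={}$NP. The easy case follows from a single algorithm for rules that elect the root of a heaviest spanning arborescence. The theorem of M\"uller and Kosub is another instance of it.

We take from \cite{gaspers,mueller-kosub} the plan of lowering upper bounds along strongest paths and then reading off one vote for the whole coalition. In \cite{mueller-kosub} the bounds range over quadratically many values, which gives termination at once. Our bounds are sums of edge weights and may take exponentially many values. We prove instead that they converge geometrically.

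\section{Locking rules and arborescence rules}

{\em Voting.}
The candidates form a finite set $X\subseteq\mathbb N$ of size $m\ge2$. Let $K=(X,E)$ be the complete directed graph on $X$, without loops. A \emph{vote} $\zeta$ is a linear order on $X$. An edge $(x,y)$ \emph{agrees} with $\zeta$ if $\zeta$ ranks $x$ above $y$. We put $\chi_\zeta(e)=1$ if $e$ agrees with $\zeta$, and $\chi_\zeta(e)=-1$ otherwise. A \emph{profile} consists of votes $\pi_i$ with positive integer weights $w_i$, written in binary. Its \emph{margins} are $\omega=\sum_i w_i\chi_{\pi_i}$.

A function $\gamma:E\to\mathbb Q$ is \emph{generic} if it is injective and skew-symmetric, i.e., $\gamma(x,y)=-\gamma(y,x)$. A \emph{tie-breaker} is a generic function $\tau$ with $|\tau(e)|<1/2$ for all $e$. The function $\omega+\tau$ is then generic. It orders the edges by margin, and edges of equal margin by $\tau$.\footnote{In particular, $\tau$ chooses one direction for a pair with margin zero. In \cite{river}, both directions of such a pair are listed.}

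\bigskip

{\em Locking rules.}
A \emph{history} is a finite sequence of edges, no two of which join the same two candidates. A \emph{locking rule} $F$ reads a history edge by edge and decides for each edge whether to \emph{lock} it. The decision is a function of the history up to and including that edge. A \emph{source} is a candidate without an incoming locked edge. There are two requirements:
\begin{itemize}
\item[(L1)] An edge that closes a directed cycle with previously locked edges is not locked.
\item[(L2)] An edge that enters a source and closes no such cycle is locked.
\end{itemize}
\emph{River} locks only what (L2) demands, and \emph{Ranked Pairs} locks everything that (L1) permits. Other examples arise by allowing two locked defeats per candidate, or a single second defeat in the whole election. We assume neither neutrality nor monotonicity.

For generic $\gamma$, the rule is run on the list of edges with $\gamma(e)>0$ in decreasing order of $\gamma$. The \emph{winner} $F(\gamma)$ is the source that remains.

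\begin{proposition}\label{prop:source}
For every locking rule and every generic $\gamma$, exactly one source remains.
\end{proposition}

\begin{proof}
The locked graph is acyclic, so it has a source. Suppose that $x\neq y$ are both sources at the end, where $\gamma(x,y)>0$. The edge $(x,y)$ was not locked, so by (L2) there is a locked $(y,x)$-path. Then $x$ is not a source.
\end{proof}

By (L2), the winner is immune. For procedures that obey (L1) and look only at the locked graph and the current edge, (L2) is also necessary if all remaining sources are to be immune. Indeed, suppose that it fails at an edge $(x,y)$. List only the edges locked so far, then $(x,y)$, and then the remaining pairs, with $y$ winning all of its own. Then $y$ remains a source and is not immune.

\bigskip

{\em Schulze method.}
For $\alpha:E\to\mathbb Q$ and $x\ne y$, let $S[\alpha](x,y)$ be the largest $\theta$ such that some $(x,y)$-path has $\alpha(e)\ge\theta$ on all of its edges. Candidate $x$ is a \emph{Schulze winner} of $\alpha$ if $S[\alpha](x,y)\ge S[\alpha](y,x)$ for all $y\ne x$. We use two facts from \cite[Sect.~4.2]{schulze}. First, a generic function has exactly one Schulze winner, which we also denote by $F(\gamma)$ when $F$ is the Schulze rule. Second, any Schulze winner of a profile can be made the only one by adding one vote of weight one.

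\bigskip

{\em Arborescence rules.}
A \emph{spanning arborescence} with root $x$ is a spanning tree of $K$ whose edges are directed away from $x$. The \emph{score} of $x$ under $\alpha:E\to\mathbb Z$ is
\[
\sigma[\alpha](x)=_{\rm def}\max\Big\{\ \sum_{e\in T}\alpha(e)\ \Big|\ T\text{ is a spanning arborescence with root }x\ \Big\}.
\]
An \emph{arborescence rule} is given by a nondecreasing, polynomial-time computable function $\varphi:\mathbb Z\to\mathbb Z$. It elects the candidates that maximize $\sigma[\varphi\circ\omega]$. The identity gives the roots of the trees of largest total margin. The indicator function of the nonnegative integers gives the Smith set.

\section{Weighted Coalitional Manipulation}

We study the following problem, in which the numbers of candidates and manipulators are part of the input.

\bigskip

\noindent
\begin{tabular}{p{.12\linewidth}p{.8\linewidth}}
\textsl{Problem:} & \WCM\\
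\textsl{Instance:} & Candidates $X$, a profile of non-manipulators, the weights of one or more manipulators, and $c\in X$\\
\textsl{Task:} & Find votes for the manipulators that make $c$ win, or report that there are none
\end{tabular}

\bigskip

\noindent
We write $\onon$ and $\oman$ for the margins contributed by the non-manipulators and the manipulators, and $W$ for the total weight of the manipulators. Thus $|\oman(e)|\le W$ for all $e$.

For a rule $F$ on generic functions, winning means $F(\onon+\oman+\tau)=c$. In the \emph{fixed model}, the tie-breaker $\tau$ is part of the input. In the \emph{nonunique-winner model} the equation must hold for some tie-breaker, and in the \emph{unique-winner model} it must hold for all of them.

\begin{theorem}\label{thm:dichotomy}
Let $F$ be a locking rule. The following holds in each of the three models.
\begin{enumerate}
\item If $F(\gamma)$ is the River winner for every generic $\gamma$, then \WCM\ for $F$ is solvable in polynomial time.
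\item Otherwise, \WCM\ for $F$ is NP-hard, even with one manipulator and all weights equal to one. Moreover, for every fixed $k$, it is NP-hard to approximate the least total weight of a successful coalition within a factor of $2^{m^k}$ when the non-manipulators are weighted.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:arborescence}
For every arborescence rule, \WCM\ is solvable in polynomial time. This holds whether $c$ has to be a winner, the only winner, or the first winner in a given priority order on $X$. If the manipulators can succeed, they can do so with identical votes.
\end{theorem}

The idea behind the dichotomy is as follows. In a tree, every candidate descends from one source only. We will see that the manipulators may then act as if they controlled each edge separately, because one vote is as good as any such choice. If a candidate can descend from two sources, the manipulators can be forced to build two paths that must not meet, and this is NP-hard.

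Section~\ref{sect:easy} proves Theorem~\ref{thm:arborescence} and the first part of Theorem~\ref{thm:dichotomy}. Section~\ref{sect:hard} proves the second part.

\section{Manipulating Arborescence Rules and River}\label{sect:easy}

{\em Notation.}
Fix functions $\alpha^-,\alpha^+:E\to\mathbb Z$ with $\alpha^-\le\alpha^+$, a candidate $c$, and required leads $\ell:X\to\mathbb Z$ with $\ell(c)=0$. Inequalities between functions are pointwise. Let $L\ge1$ bound the absolute values of these functions. A function $\alpha:E\to\mathbb Z$
\begin{itemize}
\item is \emph{admissible} if $\alpha^-\le\alpha\le\alpha^+$;
\item is \emph{good} if $\sigma[\alpha](c)-\sigma[\alpha](x)\ge\ell(x)$ for all $x\in X$;
\item \emph{follows} a vote $\zeta$ if $\alpha\ge\alpha^+$ on the edges that agree with $\zeta$, and $\alpha\le\alpha^-$ on the other edges.
\end{itemize}
Exactly one admissible function follows $\zeta$. We denote it by $\alpha^\zeta$.

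\begin{theorem}\label{thm:key}
One can compute, with $O(m^4\log(mL))$ operations on integers of $O(\log(mL))$ bits, a function $U^*:X\to\mathbb Z$ such that the following statements are equivalent:
\begin{enumerate}
\item Some admissible function is good.
\item $U^*(c)=0$.
\item There is a vote $\zeta$ such that every function following $\zeta$ is good.
\end{enumerate}
If they hold, such a vote is computable in polynomial time.
\end{theorem}

Subsection~\ref{subsect:bounds} computes $U^*$, Subsection~\ref{subsect:vote} constructs the vote, and Subsection~\ref{subsect:rounds} uses this construction again to bound the running time.

\subsection{Computing function $U^*$}\label{subsect:bounds}

For $U:X\to\mathbb Z$, put $\alpha_U(x,y)=_{\rm def}\alpha(x,y)+U(y)$. For $\emptyset\ne A\subsetneq X$, let $\bar A=X\setminus A$, and let $\alpha_U(A,\bar A)$ be the largest value of $\alpha_U$ on an edge from $A$ to $\bar A$.

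The first lemma is the max-plus form of the Markov chain tree theorem, and its proof is the classical exchange argument \cite{freidlin-wentzell}. In the terminology of \cite{schneider}, it says that $\alpha_\sigma$ is max-balanced.

\begin{lemma}\label{lemma:balance}
Let $\alpha:E\to\mathbb Z$ and $\sigma=\sigma[\alpha]$. Then $\alpha_\sigma(A,\bar A)=\alpha_\sigma(\bar A,A)$ whenever $\emptyset\ne A\subsetneq X$.
\end{lemma}

\begin{proof}
Let $x\in A$ and $y\in\bar A$, and let $T$ be a heaviest spanning arborescence with root $y$. The $(y,x)$-path in $T$ contains an edge $(y',x')$ from $\bar A$ to $A$. Replacing this edge by $(x,y)$ gives a spanning arborescence with root $x'$. Hence $\sigma(x')\ge\sigma(y)+\alpha(x,y)-\alpha(y',x')$, i.e., $\alpha_\sigma(y',x')\ge\alpha_\sigma(x,y)$. This proves one inequality, and the other is symmetric.
\end{proof}

\noindent
{\em Algorithm.}
Define an operator $R$ on functions $U:X\to\mathbb Z$ by
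\[
R(U)(x)=_{\rm def}\min\Big\{\,U(x),\ \min_{y\ne x}\big(S[\alpha^+_U](x,y)-\alpha^-(y,x)\big)\Big\}.
\]
This operator is monotone, commutes with adding a constant, and satisfies $R(U)\le U$. Algorithm~\ref{alg:bounds} iterates it.

\begin{algorithm}
\caption{Computation of $U^*$\label{alg:bounds}}
\KwIn{$\alpha^-$, $\alpha^+$, $\ell$}
\KwOut{$U^*:X\to\mathbb Z$}
\Begin{
$U\leftarrow-\ell$\;
\While{$R(U)\ne U$}{$U\leftarrow R(U)$\;}
\Return $U$\;
}
\end{algorithm}

\begin{lemma}\label{lemma:fixed}
For every admissible $\alpha$ and every integer $a$, the function $\sigma[\alpha]+a$ is a fixed point of $R$. Algorithm~\ref{alg:bounds} terminates, and its output $U^*$ is the greatest fixed point of $R$ that is at most $-\ell$.
\end{lemma}

\begin{proof}
Let $\sigma=\sigma[\alpha]$, let $x\ne y$, and put $\theta=\alpha_\sigma(y,x)$. Let $A$ be the set of candidates reachable from $x$ along edges with $\alpha_\sigma\ge\theta$. If $y\notin A$, then $\alpha_\sigma(A,\bar A)<\theta\le\alpha_\sigma(\bar A,A)$, contrary to Lemma~\ref{lemma:balance}. Therefore
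\[
S[\alpha^+_\sigma](x,y)\ \ge\ S[\alpha_\sigma](x,y)\ \ge\ \theta\ \ge\ \alpha^-(y,x)+\sigma(x).
\]
So $\sigma$ is a fixed point, and hence so is $\sigma+a$.

In particular, there is a fixed point that is at most $-\ell$. By monotonicity, every such fixed point is a lower bound for all iterates. The iterates are integral and nonincreasing, so they become constant, and the claim follows.
\end{proof}

\subsection{Computing the common vote}\label{subsect:vote}

{\em Algorithm.}
Algorithm~\ref{alg:vote} ranks the candidates in the order in which a search in the manner of Prim \cite{prim} reaches them. We analyze it for an arbitrary function $U$ and an arbitrary first candidate, since the running-time bound needs this generality.

\begin{algorithm}
\caption{Computation of a vote\label{alg:vote}}
\KwIn{$\alpha^+$, a function $U:X\to\mathbb Z$, a candidate $z_1$}
\KwOut{A vote $\zeta$}
\Begin{
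\For{$i=1,\dots,m-1$}{
$A_i\leftarrow\{z_1,\dots,z_i\}$\;
$z_{i+1}\leftarrow$ the head of an edge from $A_i$ to $\bar A_i$ that maximizes $\alpha^+_U$\;
}
\Return the vote $z_1\succ z_2\succ\dots\succ z_m$\;
}
\end{algorithm}

\begin{lemma}\label{lemma:vote}
Let $\zeta$ be the output of Algorithm~\ref{alg:vote}, and let $\delta=U-R(U)$. If $\beta$ follows $\zeta$, then for all $x\in X$,
\[
\sigma[\beta](x)-\sigma[\beta](z_1)\ \le\ U(x)-U(z_1)+\sum_{y\in X}\delta(y).
\]
\end{lemma}

\begin{proof}
Put $\sigma=\sigma[\beta]$ and $h=\sigma-U$. Fix $i<m$, and let $\theta=\alpha^+_U(A_i,\bar A_i)$. The edge chosen in step $i$ agrees with $\zeta$, so
\[
\beta_\sigma(A_i,\bar A_i)\ \ge\ \theta+h(z_{i+1}).
\]
Let $(y,z_j)$, with $y\in\bar A_i$ and $j\le i$, be an edge that attains $\beta_\sigma(\bar A_i,A_i)$. It does not agree with $\zeta$. Hence
\begin{align*}
\beta_\sigma(\bar A_i,A_i)&\le\alpha^-(y,z_j)+U(z_j)+h(z_j)\\
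&\le S[\alpha^+_U](z_j,y)+\delta(z_j)+h(z_j)\\
&\le\theta+\delta(z_j)+h(z_j).
\end{align*}
The second step uses the definition of $R$, and the third uses that every $(z_j,y)$-path leaves $A_i$. Lemma~\ref{lemma:balance} now gives $h(z_{i+1})\le h(z_j)+\delta(z_j)$.

Start at $x$ and apply this inequality repeatedly. The index decreases each time, so we reach $z_1$ without repeating a candidate. Since $\delta\ge0$, we obtain $h(x)\le h(z_1)+\sum_y\delta(y)$.
\end{proof}

\subsection{Bounding the number of rounds}\label{subsect:rounds}

\begin{lemma}\label{lemma:rounds}
Algorithm~\ref{alg:bounds} stops after $O(m\log(mL))$ rounds, and all its numbers have $O(\log(mL))$ bits.
\end{lemma}

\begin{proof}
Let $U_k$ be the $k$-th iterate, and put $\Delta_k=\sum_x(U_k(x)-U^*(x))$ and $g=\Delta_k-\Delta_{k+1}$. Run Algorithm~\ref{alg:vote} on $U_k$ with any first candidate $z$, and let $\zeta$ be the result. The function
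\[
V=\sigma[\alpha^\zeta]-\sigma[\alpha^\zeta](z)+U_k(z)-g
\]
is a fixed point by Lemma~\ref{lemma:fixed}. The sum in Lemma~\ref{lemma:vote} equals $g$, so $V\le U_k\le-\ell$. Hence $V\le U^*$, and evaluating at $z$ gives $U_k(z)-U^*(z)\le g$. Summing over all $z$ yields $\Delta_k\le mg$, i.e.,
\[
\Delta_{k+1}\le(1-1/m)\,\Delta_k .
\]
The first round lowers each value by at most $4L$, so $\Delta_0\le4m^2L$. Since $\Delta_k$ is a nonnegative integer, both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
One round takes $O(m^3)$ operations with the Floyd--Warshall algorithm, so Lemma~\ref{lemma:rounds} gives the running time.

If $\alpha$ is admissible and good, then $\sigma[\alpha]-\sigma[\alpha](c)$ is a fixed point that is at most $-\ell$. Hence $0\le U^*(c)\le-\ell(c)=0$.

If $U^*(c)=0$, run Algorithm~\ref{alg:vote} on $U^*$ with $z_1=c$. Then $\delta=0$, and Lemma~\ref{lemma:vote} shows that $\sigma[\beta](x)-\sigma[\beta](c)\le U^*(x)\le-\ell(x)$ for every $\beta$ that follows the resulting vote.

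Finally, the third statement implies the first, as witnessed by $\alpha^\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arborescence}]
Put $\alpha^\pm(e)=\varphi(\onon(e)\pm W)$. Let $\ell(x)=1$ if $c$ needs a strictly higher score than $x$, and $\ell(x)=0$ otherwise. A successful manipulation yields the good admissible function $\varphi\circ(\onon+\oman)$. If all manipulators vote $\zeta$, the edge weights are $\alpha^\zeta$. Now apply Theorem~\ref{thm:key}.
\end{proof}

\subsection{River and Schulze voting}

River and the Schulze rule maximize arborescence weight on very steep scales. These scales would need exponentially many bits on the set of all possible margins, so we define them on finite sets of values.

\begin{lemma}\label{lemma:scale}
Let $F$ be River or the Schulze rule. Given $m$ and a finite set $Z\subseteq\mathbb Q$, one can compute in polynomial time an increasing function $\varphi_Z:Z\to\mathbb Z$ such that, for every generic $\gamma:E\to Z$, the candidate $F(\gamma)$ is the only maximizer of $\sigma[\varphi_Z\circ\gamma]$.
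\end{lemma}

\begin{proof}
Let $r(z)$ be the position of $z$ in $Z$, in increasing order.

For River, take $\varphi_Z(z)=2^{r(z)}$. River locks at most one edge into each candidate, so by Proposition~\ref{prop:source} the locked edges form a spanning arborescence $T$ with root $F(\gamma)$. Let $T'\ne T$ be another spanning arborescence, and let $e$ be the heaviest edge that lies in just one of them. It is positive, as all edges of $T$ are. If $e\in T'$, then all edges locked before $e$ lie in $T'$ as well, and (L2) would have locked $e$. So $e\in T$. The weights are distinct powers of two, and thus $T$ is strictly heavier than $T'$.

For the Schulze rule, take $\varphi_Z(z)=-m^{|Z|-r(z)}$. Let $x\ne F(\gamma)$, so that $\theta=S[\gamma](y,x)>S[\gamma](x,y)$ for some $y$. Call an edge $e$ \emph{strong} if $\gamma(e)\ge\theta$. Let $Y$ consist of $y$ and all candidates that reach $y$ along strong edges. Then $x\notin Y$, and no strong edge enters $Y$. A heaviest spanning arborescence $T$ with root $x$ contains an edge $(p,q)$ that enters $Y$. Choose a simple $(q,x)$-path $P$ of strong edges. Delete from $T$ all edges that enter a vertex of $P$, and add the edges of $P$. The result is a spanning arborescence with root $q$. All weights are negative and $(p,q)$ is not strong, so the deletions gain at least $m|\varphi_Z(\theta)|$. The additions lose at most $(m-1)|\varphi_Z(\theta)|$. Hence $x$ is not a maximizer.
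\end{proof}

\begin{lemma}\label{lemma:ordinal}
Let $F$ be River or the Schulze rule. Let $\gamma^0:E\to\mathbb Q$ be skew-symmetric and $\rho>0$ rational, and assume that $\gamma^0+\rho\chi_\zeta$ is generic for every vote $\zeta$. Let $Z\subseteq\mathbb Q$ be a finite set that contains all numbers $\gamma^0(e)\pm\rho$. In polynomial time, one can either
\begin{enumerate}
\item establish that $F(\gamma)\ne c$ for every generic $\gamma$ with $|\gamma-\gamma^0|\le\rho$, or
\item find a vote $\zeta$ such that $F(\gamma)=c$ for every generic $\gamma:E\to Z$ that satisfies $\gamma\ge\gamma^0+\rho$ on the edges agreeing with $\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:key} with $\alpha^\pm=\varphi_Z\circ(\gamma^0\pm\rho)$ and $\ell=0$. If $U^*(c)=0$, we obtain a vote $\zeta$. For $\gamma$ as in the second statement, skew-symmetry shows that $\varphi_Z\circ\gamma$ follows $\zeta$. So $F(\gamma)=c$ by Lemma~\ref{lemma:scale}.

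It remains to show that $U^*(c)=0$ if some generic $\gamma$ with $|\gamma-\gamma^0|\le\rho$ has $F(\gamma)=c$. Put $Z'=Z\cup\gamma(E)$. Theorem~\ref{thm:key}, applied with $\varphi_{Z'}$ in place of $\varphi_Z$, gives a vote $\zeta'$ with $F(\gamma^0+\rho\chi_{\zeta'})=c$. The function $\gamma^0+\rho\chi_{\zeta'}$ takes its values in $Z$, and its composition with $\varphi_Z$ is admissible and good. Hence $U^*(c)=0$.
\end{proof}

The following corollary contains the first part of Theorem~\ref{thm:dichotomy}.

\begin{corollary}\label{cor:river}
For River and the Schulze rule, \WCM\ is solvable in polynomial time in each of the three models, and identical votes suffice.
\end{corollary}

\begin{proof}
In the fixed model, apply Lemma~\ref{lemma:ordinal} with $\gamma^0=\onon+\tau$, $\rho=W$, and the smallest permitted $Z$. The first outcome excludes a manipulation. In the second, the manipulators succeed by all voting $\zeta$.

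For the other two models, fix a tie-breaker $\tau_0$ with $|\tau_0|<1/(8W)$, and put $\gamma^0=\onon+\tau_0$. The winner depends only on the order of the edges. So any tie-breaker $\tau$ may be replaced by the one that induces the same order and has the same set of values as $\tau_0$. After this replacement, $|\tau-\tau_0|<1/4$. Let $Z$ consist of the numbers $\gamma^0(e)\pm\rho$ and $\onon(e)\pm W+\tau_0(f)$ for $e,f\in E$, with $\rho$ as below. The functions $\tau_0\pm\chi_\zeta/4$ are tie-breakers, so Lemma~\ref{lemma:ordinal} applies for $\rho=W\pm1/4$.
\begin{itemize}
\item {\em Nonunique winner.} Take $\rho=W+1/4$. A successful manipulation gives a function $\onon+\oman+\tau$ that elects $c$ and is within $\rho$ of $\gamma^0$, which rules out the first outcome. In the second outcome, the common vote $\zeta$ succeeds with the tie-breaker $\tau_0+\chi_\zeta/4$.
\item {\em Unique winner.} Take $\rho=W-1/4$. For any votes of the manipulators, $\tau_0-\oman/(4W)$ is a tie-breaker; it is injective because distinct values of $\tau_0$ differ by less than $1/(4W)$. If the votes are successful, then $c$ therefore wins under $\gamma^0+(1-1/(4W))\,\oman$. This function is within $\rho$ of $\gamma^0$, which rules out the first outcome. In the second outcome, $c$ wins under $\onon+W\chi_\zeta+\tau$ for every $\tau$ with the values of $\tau_0$. Indeed, this function takes values in $Z$ and is at least $\gamma^0+\rho$ on the agreeing edges.\qedhere
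\end{itemize}
\end{proof}

For the Schulze rule, the last two models are those of \cite{mueller-kosub}, because the Schulze winners of a profile with margins $\omega$ are exactly the candidates who win for some tie-breaker. To see this, note that a tie-breaker changes each path strength by less than $1/2$, so it cannot turn a loser into a winner. Conversely, a Schulze winner of $\omega$ is the only one of $4\omega+\chi_\zeta$ for some vote $\zeta$. It then wins with the tie-breaker $(\chi_\zeta+\tau)/4$, where $\tau$ is any tie-breaker.

\section{Manipulating All Other Locking Rules}\label{sect:hard}

An arbitrary locking rule may behave unpredictably on large elections. We therefore extract one fixed history from its disagreement with River and place it at the start of every election we construct. After that history, the argument uses only (L1) and (L2).

\subsection{Finding a confluence}

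A \emph{confluence} of $F$ is a history after which some candidate is reachable along locked edges from two different sources.

\begin{lemma}\label{lemma:confluence}
A locking rule without a confluence elects the River winner for every generic $\gamma$.
\end{lemma}

\begin{proof}
Let $F$ have no confluence. After each history, every candidate is then reachable from exactly one source, its \emph{leader}. A source is its own leader. The same holds for River. We show by induction on the history that both rules assign the same leaders, and hence have the same sources. This is clear for the empty history. Let $(x,y)$ be the next edge.
\begin{itemize}
\item Suppose that $y$ is a source. The edge closes a cycle if and only if $y$ is the leader of $x$. By (L1) and (L2), both rules make the same decision. If they lock the edge, the candidates led by $y$ pass to the leader of $x$, and no other leader changes.
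\item Suppose that $y$ is not a source. Whatever either rule decides, the sources stay the same and all locked paths persist. Since leaders are still unique afterwards, none of them changes.\qedhere
\end{itemize}
\end{proof}

\subsection{Constructing the election}

We reduce from \textsc{Two Disjoint Paths}: given a directed graph $D$ and four distinct vertices $s_1,t_1,s_2,t_2$, decide whether $D$ contains an $(s_1,t_1)$-path and an $(s_2,t_2)$-path that have no vertex in common. This problem is NP-complete \cite{fhw}. We may assume that $D$ has no loops and that no edge enters $s_1$.

Fix a confluence $H$ of $F$, and let $X_H$ be the set of candidates that occur in it. Let $c\ne b$ be sources after $H$ that both reach a candidate $v$. The candidates of the election are those in $X_H$, together with the following new ones: the vertices of $D$, a candidate $u_e$ for each edge $e$ of $D$, and a rival $d$.

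The majority edges are arranged in blocks of decreasing strength. First come the edges of $H$ in their given order, each in a block of its own. Seven more blocks follow:
\begin{enumerate}
\item $(t_1,b)$, $(v,s_2)$, and $(p,u_e)$ for every edge $e=(p,q)$ of $D$;
\item $(u_e,q)$ for every edge $e=(p,q)$ of $D$;
\item $(t_2,c)$;
\item $(c,s_1)$;
\item $(t_1,c)$;
\item $(d,y)$ for every $y\notin\{c,d\}$;
\item one edge for each remaining pair, directed away from $c$ if the pair contains $c$.
\end{enumerate}
Every pair of candidates occurs exactly once. Let $B\ge1$ be an integer. We give the edges of the $j$-th block from the end the margin $(2B+2)j$. Following McGarvey \cite{mcgarvey}, such an edge $(x,y)$ is produced by two non-manipulators of weight $(B+1)j$. They vote $x\succ y\succ Q$ and $Q'\succ x\succ y$, where $Q$ lists the other candidates and $Q'$ is its reverse. Since $H$ is fixed, the construction takes polynomial time and the total weight is $O(m^2B)$.

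\begin{lemma}\label{lemma:frame}
Let manipulators of total weight at most $B$ vote arbitrarily, and let the tie-breaker be arbitrary. Then the blocks are read in the stated order, and all edges of block~1 are locked. The winner is $c$ if neither $(t_2,c)$ nor $(t_1,c)$ is locked, and it is $d$ otherwise.
\end{lemma}

\begin{proof}
Each margin changes by less than $B+1/2$. So no edge is reversed, and the blocks keep their order. In particular, the history begins with $H$, and $F$ makes the same decisions on it as before.

The edges of block~1 have distinct heads, and these heads are sources after $H$. Together with the edges locked in $H$, they form an acyclic graph: list $t_1$, then $X_H$ in topological order, then the other vertices of $D$, and then the $u_e$. By (L2), they are all locked.

No edge enters $d$ before block~7, so no edge of block~6 closes a cycle. By (L2), only $c$ and $d$ can be sources after block~6. Outside $H$, the only edges that enter $c$ are $(t_2,c)$ and $(t_1,c)$. The claim follows from Proposition~\ref{prop:source}.
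\end{proof}

\begin{lemma}\label{lemma:yes}
If $D$ contains the two disjoint paths, then one manipulator of weight one has a vote that makes $c$ win for every tie-breaker.
\end{lemma}

\begin{proof}
Let $P_1$ and $P_2$ be the paths, taken simple, with $u_e$ inserted into each of their edges $e$. The manipulator ranks the candidates $u_e$ on these paths at the top and all other candidates $u_e$ at the bottom. Within block~2, the edges of $P_1$ and $P_2$ are then read first.

These edges have distinct heads, all of which are sources after block~1. Together with the edges locked before, they form an acyclic graph: list $P_1$, then $X_H$ in topological order, then $P_2$, then the remaining vertices of $D$, and then the remaining $u_e$. By (L2), both paths are locked. It does not matter what $F$ does with the rest of block~2.

There is now a locked path from $c$ through $v$ and $s_2$ to $t_2$, so $(t_2,c)$ is not locked. The edge $(c,s_1)$ joins two sources and is locked. With $P_1$ it forms a locked $(c,t_1)$-path, so $(t_1,c)$ is not locked either. By Lemma~\ref{lemma:frame}, $c$ wins.
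\end{proof}

\begin{lemma}\label{lemma:no}
If $D$ does not contain the two disjoint paths, then $d$ wins for every tie-breaker and all votes of manipulators of total weight at most $B$.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lemma:frame}, $c$ remains a source. By (L2), each of $(t_2,c)$ and $(t_1,c)$ closes a cycle when it is read. Recall also that block~1 completes a locked path from $t_1$ through $b$ and $v$ to $s_2$.

When $(t_2,c)$ is read, there is a locked $(c,t_2)$-path. The only locked edge that leaves $X_H$ at this time is $(v,s_2)$. The part of the path after its last visit to $X_H$ is therefore a locked $(s_2,t_2)$-path $P_2$.

When $(t_1,c)$ is read, there is a locked $(c,t_1)$-path. It leaves $X_H$ for the last time through $(v,s_2)$ or $(c,s_1)$. In the first case $s_2$ reaches $t_1$, and since $t_1$ reaches $s_2$, this contradicts (L1). So the path ends with a locked $(s_1,t_1)$-path $P_1$ that avoids $X_H$.

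Both $P_1$ and $P_2$ consist of edges of the forms $(p,u_e)$ and $(u_e,q)$, so they are subdivided paths of $D$. By assumption, they share a vertex $y$. Now $y$ reaches $t_1$ along $P_1$, $t_1$ reaches $s_2$, and $s_2$ reaches $y$ along $P_2$. The locked graph thus contains a cycle, which contradicts (L1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}, second part]
By Lemma~\ref{lemma:confluence}, $F$ has a confluence. Lemmas~\ref{lemma:yes} and~\ref{lemma:no} hold for every tie-breaker, so they give a reduction in all three models. For $B=1$, the non-manipulators can be split into $O(m^2)$ voters of weight one. For $B=2^{m^k}$, the weights have polynomially many bits, and the least weight of a successful coalition is either $1$ or larger than $B$.
\end{proof}

The same elections yield two further results. The second extends the hardness theorem of Brill and Fischer \cite{brill-fischer} from Ranked Pairs to the whole class.

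\begin{corollary}
Let $F$ be a locking rule that differs from River on some generic function. It is NP-hard to decide whether one manipulator of weight one can prevent a given candidate from winning under a given tie-breaker. It is also NP-hard to decide whether a given candidate wins a given profile for some tie-breaker.
\end{corollary}

\begin{proof}
For the first claim, consider the candidate $d$. For the second, consider $c$ and omit the manipulator. Lemma~\ref{lemma:no} still applies. If the paths exist, let $\zeta$ be the vote from Lemma~\ref{lemma:yes} and $\tau$ any tie-breaker. The tie-breaker $(\chi_\zeta+\tau)/4$ produces the same history as $\onon+\chi_\zeta+\tau$, so $c$ wins with it.
\end{proof}

\section{Conclusion}

We classified weighted coalitional manipulation for all locking rules, with an unbounded number of candidates. Unless P${}={}$NP, the easy rules are exactly those that always elect the River winner. The hardness of Ranked Pairs thus does not come from its many locked edges, since a single candidate below two sources is enough to cause it. On the easy side, River and Schulze voting are manipulable for a common reason, which applies to all arborescence rules. All hardness statements concern the worst case. It remains open whether River is still the only easy rule if (L2) is weakened to the requirement that exactly one source remains.

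\end{document}
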